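\documentclass[reqno]{amsart}
\usepackage{amssymb}
\usepackage{hyperref}

\def\N{{\mathbb{N}}}
\def\R{{\mathbb{R}}}
\def\E{{\mathbb{E}}}
\def\PP{{\mathbb{P}}}
\def\F{{\mathcal{F}}}
\newcommand{\pc}{\mathfrak{p}_{\mathrm{conv}}}
\newcommand{\covE}{\mathrm{cov}(\mathcal{E})}
\newcommand{\conv}{\mathrm{conv}}
\newcommand{\uv}{\overline{v}}
\newcommand{\lv}{\underline{v}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\title[Sharp density bounds]{Sharp density bounds for minimax theorems without compactness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\subjclass{Primary 49K35, 03E17, Secondary 03E35, 46B26}

\begin{abstract}
Bachir derived the two-function minimax inequality from the sequential Simons inequality, and from the attainment of suprema, when the functions $f(\cdot,y)$ form a norm separable set. For bounded $f$ we determine how large the density of this set may be. Suppose that the functions $f(x,\cdot)$ form a norm separable set. For $t$-convexlike functions satisfying the sequential Simons inequality, the least density in a counterexample is the convex pseudo-intersection number. For functions with attained suprema that are convex on a $\sigma$-convex set, it is the least number of closed null sets covering $[0,1]$. If they are affine, it is the continuum. Without the assumption on the functions $f(x,\cdot)$, all three numbers drop to $\aleph_1$. We also prove that, consistently, the convex pseudo-intersection number exceeds the pseudo-intersection number $\mathfrak p$, and even the splitting number $\mathfrak s$.
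\end{abstract}
\maketitle
{\bf Keywords:} Minimax theorem, Simons inequality, convexlikeness, convex pseudo-intersection, closed null sets, James boundary.

\section{Introduction}

Consider nonempty sets $X,Y$ and a function $f:X\times Y\to\R$. Write $C_X=\{f(x,\cdot):x\in X\}$ for its set of \emph{rows} and $C_Y=\{f(\cdot,y):y\in Y\}$ for its set of \emph{columns}, and put
$$\uv(f)=\inf_{x\in X}\sup_{y\in Y}f(x,y),\qquad \lv(f)=\sup_{\Psi\in\conv(C_Y)}\inf_{x\in X}\Psi(x).$$
Given $t\in(0,1)$, one calls $f$ \emph{$t$-convexlike on $X$} if $tu_1+(1-t)u_2$ majorizes a row whenever $u_1,u_2$ are rows. A function $g$ is \emph{supinf-concave on $Y$} if $\lv(g)=\sup_y\inf_x g(x,y)$. We always have $\lv(f)\le\uv(f)$. When equality holds, every supinf-concave $g\ge f$ satisfies
\begin{equation}\label{MM}
\inf_{x\in X}\sup_{y\in Y}f(x,y)\le\sup_{y\in Y}\inf_{x\in X}g(x,y),\tag{M}
\end{equation}
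because $\lv(f)\le\lv(g)$.

Bachir \cite[Theorem 2]{Ba} proved \eqref{MM} for $t$-convexlike functions with bounded columns that satisfy a version for nets of the Simons inequality
\begin{equation}\label{SI}
\uv(f)\le\sup_{y\in Y}\limsup_n f(x_n,y)\quad\text{for every sequence }(x_n)\subset X.\tag{S}
\end{equation}
The theorems of Simons \cite{Si}, Deville and Finet \cite{DF}, and Kivisoo and Oja \cite{KO}, which start from the attainment of suprema, provide only the sequential form \eqref{SI}. To use them, Bachir assumes that $C_Y$ is separable in $\ell^\infty(X)$; see \cite[Remark 1 and Corollary 3]{Ba}. We determine exactly how far this bound on the density of $C_Y$ can be raised.

From now on $f$ is bounded. Let $d_X(f)$ and $d_Y(f)$ be the norm densities of $C_X\subset\ell^\infty(Y)$ and $C_Y\subset\ell^\infty(X)$, finite densities being counted as $\aleph_0$. If $d_X(f)$ may be uncountable, no improvement is possible (Example \ref{ex3}). The interesting case is $d_X(f)=\aleph_0$, which includes the mixed extension of every bounded game in which the minimizing player has countably many pure strategies.

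\vskip3mm
\paragraph{\bf A. The sequential Simons inequality.} Suppose that $f$ is $t$-convexlike on $X$, satisfies \eqref{SI} and has $d_X(f)=\aleph_0$. The usual diagonal argument gives \eqref{MM} when $d_Y(f)$ is less than the pseudo-intersection number $\mathfrak p$. We show that the exact bound is its convex analogue $\pc$, in which points are replaced by probability measures (Theorem \ref{thm1} and Example \ref{ex1}).

This raises the question whether convexity gains anything, that is, whether $\pc$ can be larger than $\mathfrak p$. Convex and density versions of $\mathfrak p$ were studied by Borodulin-Nadzieja and Plebanek \cite{BP} and by Borodulin-Nadzieja and Farkas \cite{BF}; see also \cite{Su}. To our knowledge, no model separating them from $\mathfrak p$ was known. Theorem \ref{thm4} provides one: it is consistent that
$$\mathfrak p=\mathfrak s=\aleph_1<\pc=\mathfrak c,$$
with the continuum $\mathfrak c$ arbitrarily large.

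\vskip3mm
\paragraph{\bf B. Attained suprema.} Suppose that $X$ is \emph{$\sigma$-convex}, meaning that it lies in a Hausdorff topological vector space and that all infinite convex combinations of its points converge in $X$. Suppose also that every row attains its supremum and that $d_X(f)=\aleph_0$. If the columns are convex, as in \cite[Corollary 3]{Ba}, we prove \eqref{MM} whenever $d_Y(f)<\covE$. Here $\covE$ is the least number of closed Lebesgue null sets that cover $[0,1]$. If the columns are affine, $d_Y(f)<\mathfrak c$ suffices. These are theorems of ZFC, and both bounds are optimal (Theorem \ref{thm2} and Example \ref{ex2}).

The affine case is related to the theorem of Rod\'e \cite{Ro} and Godefroy \cite{Go} that a weak$^*$-compact convex set with a norm separable James boundary is the norm-closed convex hull of that boundary; a one-sided version is in \cite{COP}. In duals of separable spaces we replace separability of the boundary by density less than $\mathfrak c$ (Corollary \ref{cor1}).

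\vskip3mm
Section \ref{S2} contains two lemmas on $\pc$ and $\covE$. The minimax theorems and the matching examples are in Section \ref{S3}, and are summarized in Theorem \ref{thm3}. Section \ref{S4} gives the forcing construction, and Section \ref{S5} two applications.

\section{Convex pseudo-intersections and closed null sets}\label{S2}

We follow \cite{Bl} for cardinal characteristics. Thus $\mathfrak b$ is the least size of a family in $\N^\N$ that is unbounded for eventual domination, and $\mathfrak s$ is the least size of a family of sets of integers such that every infinite set of integers is split into two infinite parts by some member. One has $\aleph_1\le\mathfrak p\le\mathfrak s$. All filters are proper.

\begin{definition}
Let $\F$ be a filter on a countable set $D$. A \emph{convex pseudo-intersection} of $\F$ is a sequence $(\mu_k)$ of probability measures on $D$ such that $\mu_k(A)\to1$ for every $A\in\F$. We denote by $\pc$ the least size of a base of a filter on a countable set that has no convex pseudo-intersection.
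\end{definition}

Dirac measures along a pseudo-intersection show that $\mathfrak p\le\pc$. Our counterexample needs a filter for which the failure is as strong as possible. Put
$$\theta(\F)=\sup_{(\mu_k)}\ \inf_{A\in\F}\ \liminf_k\mu_k(A),$$
where $(\mu_k)$ ranges over all sequences of probability measures on $D$.

\begin{lemma}\label{lem1}
We have $\pc\le\mathfrak b$, and some filter $\F$ on a countable set has a base of size $\pc$ and satisfies $\theta(\F)=0$.
\end{lemma}

\begin{proof}
First, $\theta(\F)$ is always $0$ or $1$. Suppose that $a=\inf_A\liminf_k\mu_k(A)>0$, and let $\delta>0$. Choose $A_0\in\F$ and a subsequence along which $\mu_k(A_0)$ converges to a number in $[a,(1+\delta)a]$. Along this subsequence,
$$\liminf_k\frac{\mu_k(A\cap A_0)}{\mu_k(A_0)}\ge\frac1{1+\delta}\qquad(A\in\F).$$
So conditioning on $A_0$ gives $\theta(\F)\ge1/(1+\delta)$, and hence $\theta(\F)=1$.

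Next, take an unbounded family of $\mathfrak b$ nondecreasing functions $h\in\N^\N$. Let $\F_0$ be the filter on $\N^2$ generated by the sets $A_h=\{(i,j):j>h(i)\}$ and $\{(i,j):i\ge m\}$, $m\in\N$. Suppose that $\liminf_k\mu_k(A)>1/2$ for all $A\in\F_0$. We can choose $k_1<k_2<\cdots$ and integers $b_m$ with
$$\mu_{k_m}\{(i,j):i\ge m,\ j\le b_m\}>1/2.$$
Some $h$ in the family has $h(m)\ge b_m$ for infinitely many $m$. For these $m$ we get $\mu_{k_m}(A_h)<1/2$, a contradiction. Thus $\theta(\F_0)=0$. This proves $\pc\le\mathfrak b$, and it proves the lemma if $\pc=\mathfrak b$.

If $\pc<\mathfrak b$, take a filter $\F$ with a base $\mathcal B$ of size $\pc$ and with no convex pseudo-intersection. Suppose that $\theta(\F)=1$. Then there are measures $\mu^j_k$ and, for $A\in\mathcal B$, functions $h_A$ such that $\mu_k^j(A)>1-1/j$ whenever $k\ge h_A(j)$. If $h$ eventually dominates every $h_A$, then $(\mu^j_{h(j)})_j$ is a convex pseudo-intersection. This is impossible, so $\theta(\F)=0$.
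\end{proof}

\begin{lemma}\label{lem2}
Let $\nu$ be a Borel probability measure on a compact metric space $L$. Every cover of $L$ by fewer than $\covE$ closed sets has a countable subfamily whose union has measure $1$.
\end{lemma}

\begin{proof}
Choose a countable subfamily whose union $W$ has the largest possible measure. Then $\nu(F\setminus W)=0$ for every member $F$ of the cover. Suppose that $\nu(W)<1$. The normalized restriction of $\nu$ to $L\setminus W$ is the image of Lebesgue measure $m$ under a Borel map $\pi:[0,1]\to L$. By Lusin's theorem, the restriction of $\pi$ to some compact set $K$ with $m(K)>0$ is continuous. The sets $K\cap\pi^{-1}(F)$ are compact and null, and they cover $K$. The Lipschitz function $s\mapsto m(K\cap[0,s])/m(K)$ maps $K$ onto $[0,1]$. The images of these sets therefore form a cover of $[0,1]$ by fewer than $\covE$ compact null sets, a contradiction.
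\end{proof}

\section{Minimax theorems}\label{S3}

We consider three classes of bounded functions $f:X\times Y\to\R$.
\begin{itemize}
\item[(I)] $f$ is $t$-convexlike on $X$ for some $t\in(0,1)$ and satisfies \eqref{SI}.
\item[(II)] $X$ is $\sigma$-convex, every column is convex, and every row attains its supremum.
\item[(III)] $f$ is in class (II) and every column is affine.
\end{itemize}
Class (II) is hypothesis $(i)$ of \cite[Corollary 3]{Ba} without the requirement of positive homogeneity in $x$. All the counterexamples below do satisfy that requirement. They are also affine in $y$ on a convex set $Y$, hence supinf-concave, so they violate \eqref{MM} with $g=f$.

\subsection{The sequential Simons inequality}

\begin{theorem}\label{thm1}
Let $f$ be in class {\rm(I)}. Assume that $d_Y(f)=\aleph_0$, or that $d_X(f)=\aleph_0$ and $d_Y(f)<\pc$. Then $\uv(f)=\lv(f)$.
\end{theorem}

The first case is due to Bachir \cite[Remark 1 and Theorem 2]{Ba}. We include it because it takes one more line.

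\begin{proof}
Let $U$ be the norm closure of $C_X+\ell^\infty_+(Y)$. It is closed and $tU+(1-t)U\subset U$, so it is convex. For a nonempty finite set $F\subset Y$ and $m\in\N$, put
$$A(F,m)=\{x\in X: f(x,y)<\lv(f)+1/m\text{ for all }y\in F\}.$$
This set is nonempty. Otherwise the image of $U$ in $\R^F$ would miss $(-\infty,\lv(f)+1/m)^F$. Separating these convex sets would give a convex combination $\Psi$ of columns with $\Psi\ge\lv(f)+1/m$ on $X$, contrary to the definition of $\lv(f)$.

Choose $Y_0\subset Y$ of size at most $d_Y(f)$ whose columns are dense in $C_Y$. It is enough to find a sequence $(x_k)$ such that
\begin{equation}\label{eq1}
\limsup_k f(x_k,y)\le\lv(f)\qquad(y\in Y_0).
\end{equation}
Indeed, \eqref{eq1} extends to all $y\in Y$ by density, and \eqref{SI} then gives $\uv(f)\le\lv(f)$. If $Y_0=\{y_1,y_2,\dots\}$, take $x_k\in A(\{y_1,\dots,y_k\},k)$.

In the second case, choose a countable $D\subset X$ whose rows are dense in $C_X$. The sets $D\cap A(F,m)$ with $F\subset Y_0$ are nonempty and form a filter base of size less than $\pc$. Let $(\mu_k)$ be a convex pseudo-intersection. The function $\sum_{x\in D}\mu_k(\{x\})f(x,\cdot)$ belongs to $U$, so there is $x_k\in X$ with
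$$f(x_k,\cdot)\le\sum_{x\in D}\mu_k(\{x\})f(x,\cdot)+1/k.$$
Since $f$ is bounded and $\mu_k(D\cap A(\{y\},m))\to1$ for all $y\in Y_0$ and $m\in\N$, we obtain \eqref{eq1}.
\end{proof}

\begin{example}\label{ex1}
Take a filter $\F$ on $D$ as in Lemma \ref{lem1}, with a base $\mathcal B$ of size $\pc$. Let $X\subset\ell^1(D)$ be the set of probability measures, and put
$$Y=\conv\{\boldsymbol 1_{D\setminus A}:A\in\mathcal B\},\qquad f(\mu,y)=\int y\,d\mu.$$
Then $f$ is in class (I), $d_X(f)=\aleph_0$, $d_Y(f)=\pc$, $\uv(f)=1$ and $\lv(f)=0$.
\end{example}

\begin{proof}
The function $f$ is biaffine with values in $[0,1]$. The equality $\theta(\F)=0$ gives $\sup_y\limsup_kf(\mu_k,y)=1$ for every sequence $(\mu_k)$. This proves \eqref{SI}, and constant sequences give $\uv(f)=1$. Each $y\in Y$ vanishes on a member of $\F$, so $\lv(f)=0$. Clearly $d_X(f)=\aleph_0$ and $d_Y(f)\le\pc$. Theorem \ref{thm1} excludes a strict inequality.
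\end{proof}

\subsection{Attained suprema}

The next lemma applies the ordering argument of Bishop--Phelps and Ekeland \cite{Ek} after a random perturbation. Taking best replies to a randomly perturbed strategy is an idea that goes back to Hannan \cite{Ha}. Some care is needed because $f$ is subject to no continuity or measurability assumption.

\begin{lemma}\label{lem3}
Let $f$ be in class {\rm(II)} with $-1\le f\le0$, let $(x_n)\subset X$, and let $\varepsilon\in(0,1)$. There are a compact set $L\subset[-1,0]^\N$, for the product topology, and a Borel probability measure $\nu$ on $L$ such that:

$(i)$ $\int u_n\,d\nu(u)\ge\uv(f)-2\varepsilon$ for every $n$;

$(ii)$ for each $u\in L$ there is $y\in Y$ with $u_n\le f(x_n,y)$ for every $n$.

\noindent If $f$ is in class {\rm(III)}, we can have equality for every $n$ in $(ii)$.
\end{lemma}

\begin{proof}
Write $v=\uv(f)$. Let $P$ be the positive cone of $\ell^1$, with norm $|\cdot|$ and unit vectors $e_n$. Put $h_y(0)=0$ and
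$$h_y(a)=|a|\,f\Big(\sum_n\frac{a_n}{|a|}x_n,\,y\Big)\quad(a\in P\setminus\{0\}),\qquad\varphi=\sup_{y\in Y}h_y.$$
The supremum is attained at every point. The functions $h_y$ and $\varphi$ are sublinear on $P$, and $v|a|\le\varphi(a)\le0$. In particular $\varphi$ is nonincreasing. In class (III), each $h_y$ is additive.

Let $\eta\in P$ have strictly positive coordinates, and write $\eta^N=\sum_{n\le N}\eta_ne_n$. For $a\in P$ set
$$\psi_a(\eta)=\inf_N\varphi(a+\eta^N)=\lim_N\varphi(a+\eta^N).$$
Each term is a finite convex function of $N$ positive variables, hence continuous. So $\psi_a$ is convex, nonincreasing and Borel. Moreover,
\begin{equation}\label{eq2}
\varphi(a+\eta)\le\psi_a(\eta).
\end{equation}
Give $\Omega=\prod_{n\ge1}(0,2^{-n})$ the product of the uniform probability measures, and put $\Phi(a)=\E\,\psi_a$. Then $\Phi$ is nonincreasing and $v(|a|+1)\le\Phi(a)\le0$.

\vskip2mm
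{\bf Step 1.} \emph{There is $a\in P$ such that}
\begin{equation}\label{eq3}
\Phi(a+b)-\Phi(a)\ge(v-\varepsilon)|b|\qquad(b\in P).
\end{equation}
The function $G(a)=\Phi(a)-v|a|$ is bounded below. Define a partial order by letting $a\preceq a'$ if $a\le a'$ and $G(a')\le G(a)-\varepsilon|a'-a|$. Starting from $a^{(0)}=0$, choose $a^{(j+1)}\succeq a^{(j)}$ with
$$|a^{(j+1)}|\ge\sup\{|a'|:a'\succeq a^{(j)}\}-2^{-j}.$$
The suprema are finite. The sequence is increasing and norm bounded, so it converges to some $a\in P$. Since $\Phi(a)\le\Phi(a^{(j)})$, we have $G(a)\le\lim_jG(a^{(j)})$, and therefore $a\succeq a^{(j)}$ for all $j$. If $a'\succeq a$, then $|a'|\le|a^{(j+1)}|+2^{-j}$ for all $j$, so $a'=a$. This maximality implies \eqref{eq3}. We fix this $a$.

\vskip2mm
{\bf Step 2.} \emph{Equality holds in \eqref{eq2} for almost every $\eta\in\Omega$.} Let $w^N=\sum_{n>N}2^{-n}e_n$. For $\eta\in\Omega$ we have $\eta\le w^N+\eta^N$, and hence
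$$\psi_{a+w^N}(\eta)\le\varphi(a+w^N+\eta^N)\le\varphi(a+\eta)\le\psi_a(\eta).$$
By \eqref{eq3}, $\E(\psi_a-\psi_{a+w^N})\le(\varepsilon-v)2^{-N}$. So the nonnegative Borel function $\inf_N(\psi_a-\psi_{a+w^N})$ vanishes almost everywhere, which proves the claim.

\vskip2mm
{\bf Step 3.} \emph{Construction of $L$ and $\nu$.} Define the Borel functions
$$k_n(\eta)=\lim_{s\downarrow0}\frac{\psi_a(\eta+se_n)-\psi_a(\eta)}s.$$
The quotients are nonpositive and decrease as $s\downarrow0$. Since $\psi_a(\eta+se_n)=\psi_{a+se_n}(\eta)$, monotone convergence and \eqref{eq3} give $\E\,k_n\ge v-\varepsilon$.

A convex function on an open interval is differentiable outside a countable set. By Fubini's theorem and Step 2, there is thus a Borel set $\Omega_1\subset\Omega$ of measure $1$ on which \eqref{eq2} is an equality and every $k_n$ is a two-sided partial derivative. Let $\eta\in\Omega_1$, and choose $y$ with $h_y(a+\eta)=\varphi(a+\eta)$. For $0<s<\eta_n$,
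$$\psi_a(\eta)=h_y(a+\eta)\le h_y(a+\eta-se_n)+sf(x_n,y)\le\psi_a(\eta-se_n)+sf(x_n,y).$$
Thus $k_n(\eta)\le f(x_n,y)$. In class (III) we also have
$$\psi_a(\eta)+sf(x_n,y)=h_y(a+\eta+se_n)\le\psi_a(\eta+se_n),$$
so that $k_n(\eta)=f(x_n,y)$.

These conclusions, and the bound on $\E\,k_n$, remain true if we replace $k_n$ by $\max(k_n,-1)$. We do so. By Lusin's theorem, the restriction of $k=(k_n)_n$ to some compact set $\Omega_2\subset\Omega_1$ of measure at least $1-\varepsilon$ is continuous. Let $L=k(\Omega_2)$, and let $\nu$ be the law of $k$ conditioned on $\Omega_2$. Conditioning changes each $\E\,k_n$ by at most $\varepsilon$, so $(i)$ and $(ii)$ hold.
\end{proof}

\begin{remark}\label{rem1}
By $(i)$ and Fatou's lemma, some $u\in L$ has $\limsup_nu_n\ge\uv(f)-2\varepsilon$. By $(ii)$, the function $f$ satisfies \eqref{SI}. The normalization $-1\le f\le0$ costs nothing, so class (II) is contained in class (I). This is a Simons inequality of the kind proved in \cite{Si,DF,KO}.
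\end{remark}

\begin{theorem}\label{thm2}
Let $d_X(f)=\aleph_0$. Then $\uv(f)=\lv(f)$ in each of the following cases:

$(a)$ $f$ is in class {\rm(II)} and $d_Y(f)<\covE$;

$(b)$ $f$ is in class {\rm(III)} and $d_Y(f)<\mathfrak c$.
\end{theorem}

\begin{proof}
We may assume $-1\le f\le0$. Choose $(x_n)$ whose rows are dense in $C_X$, fix $\varepsilon\in(0,1)$, and take $L,\nu$ from Lemma \ref{lem3}. For $y\in Y$, the set
$$L_y=\{u\in L:u_n\le f(x_n,y)+\varepsilon\text{ for all }n\}$$
is closed. We claim that countably many of these sets cover $\nu$-almost all of $L$.

In case $(a)$, let $y$ range over a set of size at most $d_Y(f)$ whose columns are dense. The corresponding sets $L_y$ cover $L$, and Lemma \ref{lem2} proves the claim.

In case $(b)$, every point of $L$ has the form $(f(x_n,y))_n$. Call a subset of $L$ \emph{small} if countably many sets $L_y$ cover it. Then every subset of $\|\cdot\|_\infty$-diameter at most $\varepsilon$ is small. Suppose that $L$ is not small. The union of its small open subsets is small, by the Lindel\"of property. The complement $L'$ of this union is compact and nonempty, and none of its nonempty relatively open subsets is small. Each such subset therefore contains two points that differ by more than $\varepsilon$ in some coordinate. Hence it contains the closures of two nonempty relatively open sets at $\|\cdot\|_\infty$-distance greater than $\varepsilon$ from each other. Iterating along the binary tree and using compactness, we get $\mathfrak c$ points of $L$ at mutual distances greater than $\varepsilon$. The corresponding columns are at least as far apart, contrary to $d_Y(f)<\mathfrak c$. The claim follows.

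Choose $y_1,\dots,y_m$ and a Borel partition $B_1,\dots,B_m$ of $L$ with $\sum_i\nu(B_i\setminus L_{y_i})\le\varepsilon$. For every $n$,
$$\sum_{i=1}^m\nu(B_i)f(x_n,y_i)\ge\int u_n\,d\nu(u)-2\varepsilon\ge\uv(f)-4\varepsilon.$$
By density of the rows, $\sum_i\nu(B_i)f(x,y_i)\ge\uv(f)-4\varepsilon$ for all $x\in X$. So $\lv(f)\ge\uv(f)-4\varepsilon$, and we let $\varepsilon\to0$.
\end{proof}

\begin{example}\label{ex2}
Let $\mathcal K$ be a cover of $[0,1]$ by nonempty closed null sets, and let $Y$ be the set of finitely supported probability measures on $\mathcal K$. Put
$$X=\Big\{h\in\mathcal C[0,1]:0\le h\le1,\ \int_0^1h\ge\frac12\Big\},\qquad f(h,y)=\sum_{F\in\mathcal K}y(\{F\})\max_Fh.$$
Then $f$ is in class (II), $d_X(f)=\aleph_0$, $d_Y(f)\le|\mathcal K|$, $\uv(f)=1/2$ and $\lv(f)=0$. A cover of least size gives $d_Y(f)=\covE$. The cover by singletons gives a function in class (III) with $d_Y(f)=\mathfrak c$.
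\end{example}

\begin{proof}
The set $X$ is closed, bounded and convex in a separable Banach space, and the columns are convex and $1$-Lipschitz. Since $\mathcal K$ is a cover, $\sup_yf(h,y)=\max h$, and the supremum is attained. Hence $\uv(f)=1/2$. A finite union of members of $\mathcal K$ is closed and null, so some $h\in X$ vanishes on it. Hence $\lv(f)=0$. Measures with rational weights show that $d_Y(f)\le|\mathcal K|$. The last two assertions now follow from Theorem \ref{thm2}.
\end{proof}

\subsection{All pairs of densities}

The familiar game of naming the larger ordinal shows that the assumption on the rows is needed.

\begin{example}\label{ex3}
Let $X=Y$ be the set of probability vectors in $\ell^1(\omega_1)$, and let $f(x,y)=\sum_{\alpha<\beta}x_\alpha y_\beta$. Supports are countable, hence bounded in $\omega_1$. So every row attains the value $1$ and every column attains the value $0$. Thus $f$ is in class (III), both densities are at most $\aleph_1$, and $\uv(f)=1>0=\lv(f)$.
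\end{example}

\begin{theorem}\label{thm3}
Fix one of the classes {\rm(I), (II), (III)}, and let $\vartheta$ be $\pc$, $\covE$ or $\mathfrak c$, respectively. For infinite cardinals $\kappa,\lambda$, the following are equivalent.

$(a)$ Inequality \eqref{MM} holds for every $f$ in the class with $d_X(f)\le\kappa$ and $d_Y(f)\le\lambda$, and every supinf-concave $g\ge f$.

$(b)$ Either $\lambda=\aleph_0$, or $\kappa=\aleph_0$ and $\lambda<\vartheta$.
\end{theorem}

\begin{proof}
Theorems \ref{thm1} and \ref{thm2} and Remark \ref{rem1} show that $(b)$ implies $(a)$. If $(b)$ fails, then $\lambda\ge\vartheta$ or $\kappa,\lambda\ge\aleph_1$. Examples \ref{ex1} and \ref{ex2} refute $(a)$ in the first case, and Example \ref{ex3} in the second.
\end{proof}

\section{The convex pseudo-intersection number can exceed $\mathfrak p$}\label{S4}

In this section filters live on $\omega=\{0,1,\dots\}$. We shall add convex pseudo-intersections to them while keeping a splitting family of size $\aleph_1$. The forcing is a variant of Laver forcing with a filter, in which the generic sequence may disobey a condition with small frequency. The property that we preserve is, up to complementation, that of being eventually narrow in the sense of Baumgartner and Dordal \cite{BD}. They proved its preservation by iterations of Hechler forcing, and we treat limit stages in the same standard way. The new ingredient is Lemma \ref{lem4}. For basic facts on ccc iterations we refer to \cite{Ku}.

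\begin{definition}
A sequence $(E_\alpha)_{\alpha<\omega_1}$ of subsets of $\omega$ is \emph{covering} if $\bigcup_{\alpha\in S}E_\alpha$ is cofinite for every uncountable $S\subset\omega_1$.
\end{definition}

Fix a filter $\F$. A \emph{rule} is a map $R:\omega^{<\omega}\to\F$. For $u\in\omega^{<\omega}$, let $|u|$ be its length and $u|i$ its initial segment of length $i$. A position $i<|u|$ is an \emph{$R$-error} of $u$ if $u(i)\notin R(u|i)$.

\begin{lemma}\label{lem4}
Let $(E_\alpha)$ be covering, let $S\subset\omega_1$ be uncountable, let $R_\alpha$ be a rule for each $\alpha\in S$, and let $s\in\omega^{<\omega}$. There are a rule $R$ and an integer $n_0$ with the following property. For every finite sequence $u\supseteq s$ and every $n\ge n_0$, there is $\alpha\in S$ such that $n\in E_\alpha$ and, with at most one exception, each $R_\alpha$-error $i\ge|s|$ of $u$ is an $R$-error of $u$.
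\end{lemma}

\begin{proof}
By recursion on $u\supseteq s$ we define $R(u)$, an uncountable set $S_u\subset S$, a finite set $F_u\subset S$, and an integer $m_u$ such that
\begin{equation}\label{eq4}
[m_u,\infty)\subset\bigcup_{\alpha\in S_u}E_\alpha.
\end{equation}
Start with $S_s=S$, $F_s=\emptyset$ and any $m_s$ satisfying \eqref{eq4}. Put $n_0=m_s$.

Given $S_u$, $F_u$ and $m_u$, let
$$S_u^j=\{\alpha\in S_u:j\in R_\alpha(u)\},\qquad B_u=\{j\in\omega:S_u^j\text{ is uncountable}\}.$$
Some $\alpha\in S_u$ lies outside the countable set $\bigcup_{j\notin B_u}S_u^j$. For this $\alpha$ we have $R_\alpha(u)\subset B_u$, so $B_u\in\F$. Define
$$R(u)=B_u\cap\bigcap_{\alpha\in F_u}R_\alpha(u)\in\F.$$
For $u'=u^\frown j$, let $S_{u'}=S_u^j$ if $j\in B_u$, and $S_{u'}=S_u$ otherwise. Choose $m_{u'}\ge m_u$ satisfying \eqref{eq4} for $u'$. Obtain $F_{u'}$ by adding to $F_u$ finitely many $\alpha\in S_u$ whose sets $E_\alpha$ cover $[m_u,m_{u'})$. This completes the recursion. For sequences that do not extend $s$, put $R(u)=\omega$.

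Let $u\supseteq s$, and suppose that a position $i$ with $|s|\le i<|u|$ is not an $R$-error of $u$. By construction,
\begin{equation}\label{eq5}
u(i)\in R_\alpha(u|i)\qquad\text{for all }\alpha\in S_{u|(i+1)}\cup F_{u|i}.
\end{equation}
Along $u$, the sets $S_{u|i}$ decrease and the sets $F_{u|i}$ increase.

Now let $n\ge n_0$. If $n\ge m_u$, choose $\alpha\in S_u$ with $n\in E_\alpha$. By \eqref{eq5}, there is no exception. Otherwise $m_{u|k}\le n<m_{u|(k+1)}$ for some $k$ with $|s|\le k<|u|$, and we choose $\alpha\in S_{u|k}\cap F_{u|(k+1)}$ with $n\in E_\alpha$. Then $\alpha\in S_{u|(i+1)}$ for $|s|\le i<k$, and $\alpha\in F_{u|i}$ for $i>k$. By \eqref{eq5}, the only possible exception is $i=k$.
\end{proof}

Let $\PP(\F)$ be the set of triples $p=(s,R,\varepsilon)$, where $s\in\omega^{<\omega}$ is the \emph{stem}, $R$ is a rule and $\varepsilon$ is a positive rational. Let $T_p$ consist of the finite sequences $u\supseteq s$ that have at most $\varepsilon(k-|s|)$ $R$-errors in $[|s|,k)$ whenever $|s|\le k\le|u|$. We say that $q$ is stronger than $p$, written $q\le p$, if $T_q\subset T_p$. Two facts are immediate.
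\begin{itemize}
\item[(P1)] Conditions $(s,R,\varepsilon)$ and $(s,R',\varepsilon')$ have the common extension $(s,R\cap R',\min(\varepsilon,\varepsilon'))$, where the intersection is taken pointwise. In particular, $\PP(\F)$ is ccc.
\item[(P2)] If $p=(s,R,\varepsilon)$ and $u\in T_p$, then $(u,R,\varepsilon)\le p$.
\end{itemize}

\begin{lemma}\label{lem5}
$(i)$ The forcing $\PP(\F)$ adds a sequence $z\in\omega^\omega$ such that $\{i:z(i)\notin A\}$ has asymptotic density zero for every $A\in\F$.

$(ii)$ Every covering sequence of the ground model remains covering after forcing with $\PP(\F)$.
\end{lemma}

\begin{proof}
$(i)$ Compatible conditions have comparable stems, and by (P2) a stem can always be lengthened by following the rule. So the stems in a generic filter have a union $z\in\omega^\omega$. If $p$ is in the generic filter, then all sufficiently long initial segments of $z$ lie in $T_p$. Given $A\in\F$ and $\delta>0$, the conditions $(s,R,\varepsilon)$ with $\varepsilon\le\delta$ and with all values of $R$ contained in $A$ are dense. Hence $\{i:z(i)\notin A\}$ has upper density at most $\delta$.

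$(ii)$ Suppose that some condition forces a covering sequence $(E_\alpha)$ to cease to be covering. Then there are a name $\dot Z$, forced by every condition to be an infinite subset of $\omega$, an uncountable $S\subset\omega_1$, and conditions $p_\alpha$ such that
$$p_\alpha\Vdash\dot Z\cap E_\alpha=\emptyset\qquad(\alpha\in S).$$
Shrinking $S$, we may assume that $p_\alpha=(s_0,R_\alpha,\varepsilon)$ with $s_0$ and $\varepsilon$ fixed. For each $\alpha$, extend $s_0$ by $\lceil1/\varepsilon\rceil$ terms without making a new $R_\alpha$-error. Shrinking $S$ again, we may assume that all these extensions are the same sequence $s$.

Take $R$ and $n_0$ from Lemma \ref{lem4}, and put $q=(s,R,\varepsilon)$. Choose $r\le q$ and $n\ge n_0$ with $r\Vdash n\in\dot Z$. The stem $u$ of $r$ belongs to $T_q$. Let $\alpha$ be given by Lemma \ref{lem4} for $u$ and $n$. The sequence $u$ has no $R_\alpha$-error in $[|s_0|,|s|)$. For $|s|\le k\le|u|$, the number of its $R_\alpha$-errors in $[|s_0|,k)$ is at most
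$$1+\varepsilon(k-|s|)\le\varepsilon(k-|s_0|).$$
Thus $u\in T_{p_\alpha}$. By (P2) and (P1), the conditions $r$ and $p_\alpha$ are compatible. This is impossible, since $n\in E_\alpha$.
\end{proof}

\begin{theorem}\label{thm4}
Assume GCH, and let $\kappa>\aleph_1$ be regular. There is a ccc forcing extension in which $\mathfrak s=\aleph_1$, $\mathfrak c=\kappa$, and every filter $\F$ on $\omega$ with a base of size less than $\mathfrak c$ admits $z\in\omega^\omega$ such that $\{i:z(i)\notin A\}$ has asymptotic density zero for all $A\in\F$. In this extension,
$$\mathfrak p=\mathfrak s=\aleph_1<\pc=\mathfrak c.$$
\end{theorem}

\begin{proof}
Enumerate the infinite subsets of $\omega$ as $(Z_\beta)_{\beta<\omega_1}$. For each $\alpha<\omega_1$, choose $E_\alpha$ splitting the countably many sets $Z_\beta$, $\beta<\alpha$. Then both $(E_\alpha)$ and $(\omega\setminus E_\alpha)$ are covering.

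Let $(\PP_\xi)_{\xi\le\kappa}$ be a finite support iteration of forcings of the form $\PP(\F)$, and denote the corresponding extensions by $V_\xi$. The iteration is ccc. Each iterand has size at most the continuum of its model. Since $\kappa^{<\kappa}=\kappa$, induction shows that each $\PP_\xi$ has a dense subset of size at most $\kappa$ and forces $\mathfrak c\le\kappa$. Every family of fewer than $\kappa$ subsets of $\omega$ in $V_\kappa$ belongs to some $V_\xi$, $\xi<\kappa$. By the bookkeeping used to force Martin's axiom, we arrange that every filter base of size less than $\kappa$ in $V_\kappa$ generates the filter used at some stage.

Lemma \ref{lem5}$(i)$ then supplies the required sequences $z$. The measures $\frac1k\sum_{i<k}\delta_{z(i)}$ form a convex pseudo-intersection. Hence $\kappa\le\pc\le\mathfrak c\le\kappa$ in $V_\kappa$.

We show by induction on $\xi\le\kappa$ that $(E_\alpha)$ is covering in $V_\xi$. The same proof applies to the complements. Successor steps are Lemma \ref{lem5}$(ii)$. Let $\xi$ be a limit ordinal, let $S\in V_\xi$ be an uncountable subset of $\omega_1$, and put $Z=\omega\setminus\bigcup_{\alpha\in S}E_\alpha$. We must show that $Z$ is finite.

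If $\xi$ has uncountable cofinality, then $Z\in V_\zeta$ for some $\zeta<\xi$. The uncountable set $\{\alpha:E_\alpha\cap Z=\emptyset\}$ also lies in $V_\zeta$, so $Z$ is finite by the induction hypothesis.

If $\xi=\sup_j\xi_j$ with $\xi_0<\xi_1<\cdots$, fix a $\PP_\xi$-name $\dot S$ for $S$. Let $S_j$ be the set of those $\alpha$ for which some condition of the generic filter, with support contained in $\xi_j$, forces $\alpha\in\dot S$. Then $S_j\in V_{\xi_j}$, and $S=\bigcup_jS_j$ because supports are finite. Some $S_j$ is uncountable, so again $Z$ is finite.

Finally, let $Z\in V_\kappa$ be an infinite subset of $\omega$. If $Z\cap E_\alpha$ were finite for uncountably many $\alpha$, then uncountably many $E_\alpha$ would miss the same tail of $Z$, contrary to the covering property. The same holds for the complements. Thus $E_\alpha$ splits $Z$ for all but countably many $\alpha$. It follows that $\mathfrak s=\aleph_1$, and hence $\mathfrak p=\aleph_1$.
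\end{proof}

\begin{remark}
In the notation of \cite{BF}, the extension satisfies $\mathfrak p<\mathfrak p_{\mathrm K}(\mathcal Z)=\mathfrak c$, where $\mathcal Z$ is the ideal of sets of density zero.
\end{remark}

\begin{remark}
Theorem \ref{thm3} and Remark \ref{rem1} give
$$\mathfrak p\le\pc\le\covE\le\mathfrak c.$$
Each inequality is consistently strict. For the first, this is Theorem \ref{thm4}. The second is strict in the Cohen model, where $\mathfrak b=\aleph_1$ and $[0,1]$ is not a union of $\aleph_1$ nowhere dense sets. The third is strict in the Sacks model, since $\covE$ is at most the cofinality of the meager ideal \cite{BS}, which equals $\aleph_1$ there. See \cite{Bl} for these two models.
\end{remark}

\section{Applications to boundaries and to pointwise convergence}\label{S5}

Let $E$ be a Banach space and $K\subset E^*$ a weak$^*$-compact convex set. A set $B\subset K$ is a \emph{James boundary} of $K$ if every $x\in E$ attains its maximum over $K$ at a point of $B$.

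\begin{corollary}\label{cor1}
Let $E$ be separable, and let $B$ be a James boundary of a nonempty weak$^*$-compact convex set $K\subset E^*$. If the norm density of $B$ is less than $\mathfrak c$, then $K$ is the norm-closed convex hull of $B$.
\end{corollary}

\begin{proof}
Fix $k\in K$, and define $f(x,b)=\langle b-k,x\rangle$ for $x$ in the closed unit ball of $E$ and $b\in B$. Then $f$ is in class (III), $d_X(f)=\aleph_0$ and $d_Y(f)<\mathfrak c$. Moreover, $\uv(f)=0$ and $\lv(f)=-\mathrm{dist}(k,\conv(B))$. Theorem \ref{thm2}$(b)$ shows that this distance is zero.
\end{proof}

The closest earlier result that we know is due to Granero and Hern\'andez \cite{GH}. When the conclusion fails, they find a copy of the basis of $\ell^1(\mathfrak c)$ in $K$, and also in $B$ if $B$ is weak$^*$-$K$-analytic. Corollary \ref{cor1} bounds the density of $B$ itself, with no descriptive assumption.

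The second application expresses Theorem \ref{thm4} in terms of sequences of functions: averaging can produce pointwise convergence where passing to a subsequence cannot.

\begin{corollary}
In the extension of Theorem \ref{thm4}, the following statements hold.

$(i)$ Some sequence of functions $\omega_1\to\{0,1\}$ has no pointwise convergent subsequence.

$(ii)$ Let $|Y|<\mathfrak c$, and let $h$ be a pointwise cluster point of a sequence of functions $h_n:Y\to[0,1]$. Then there is $z\in\omega^\omega$ such that $\frac1k\sum_{i<k}h_{z(i)}\to h$ pointwise on $Y$.
\end{corollary}

\begin{proof}
For $(i)$, take the functions $\alpha\mapsto\boldsymbol 1_{E_\alpha}(n)$, $n\in\omega$, where $(E_\alpha)_{\alpha<\omega_1}$ is a splitting family. For $(ii)$, apply Theorem \ref{thm4} to the filter generated by the sets $\{n:|h_n(y)-h(y)|<1/m\}$, where $y\in Y$ and $m\ge1$.
\end{proof}

\end{document}
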